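# On Local, Near-optimal Output-feedback System Level Synthesis with a Fixed Localization Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kjellqvist and Yu solved infinite-horizon state-feedback system level synthesis, with delay and localization constraints, by local Riccati equations. For output feedback they gave a separation design with no bound on its cost. We give a local Riccati synthesis whose cost is at most $1+\varepsilon$ times the output-feedback optimum. It applies to feasible problems with nearest-neighbor data, positive definite weights, eventually constant sparsity patterns, and communication at least as fast as the plant. The delay constraints are met exactly. The localization radius grows from $d$ to at most $d+d_0+1$, where $d_0$ is the radius of a localized reference filter. On every graph, each subsystem needs the model only within $d+O(\log(1/\varepsilon))$ hops. The constant depends on $d_0$, the noise covariances, and an $\mathcal H_\infty$ norm associated with the filter. For bounded data and uniformly stable references of bounded order, a variant with radius $d+2d_0+2$ has closed-loop entries of order $O(\log(1/\varepsilon))$. Examples show that both logarithms are necessary and that the margin in the radius cannot in general be zero.

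## I. INTRODUCTION

A controller for a large network has to respect communication delays, and it should keep each disturbance close to where it enters. System Level Synthesis (SLS) turns both requirements into sparsity constraints on the closed loop [2], [3]. Its practical appeal is that a subsystem can often design its part of the controller from a model of its own neighborhood.

For state feedback with uncorrelated noise, this can be done optimally. Yu, Wang and Anderson [4] solved the localized problem over an infinite horizon, and Kjellqvist and Yu [1, Theorem 3] added communication delays. Both solutions split the closed loop into independent columns.

With output feedback, the constraints couple rows as well as columns. Kjellqvist and Yu therefore combine a $d$-localized state feedback with a $d$-localized Kalman filter. They prove that the result is stabilizing and $(2d+2)$-localized [1, Theorem 5], but do not bound its cost. Their simulations show a gap that appears to grow linearly with the network.

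Other output-feedback SLS methods impose a finite impulse response (FIR) and use ADMM [5], [6] or dynamic programming [7]. To our knowledge, they give no bound on how much of the model a subsystem needs for a prescribed accuracy. Quadratically invariant problems have exact solutions [8], [9], but these use the global model and do not localize disturbances.

The closest quantitative results concern state feedback. Shin et al. [10] and Zhou and Matias [11] show that the loss from truncating the centralized optimum decays exponentially with the radius, on graphs of subexponential growth. Zhou and Matias also restore exact localization by a local deadbeat correction. Design from limited model information, and lower bounds based on indistinguishable plants, were studied in [12], [13].

**Contribution.** We extend the local synthesis of [1] to output feedback, with a performance guarantee. We assume feasibility, nearest-neighbor data, positive definite weights, and communication at least as fast as the plant.

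1. For an eventually constant pattern of radius $d$, we show that $t$ rounds of local Riccati problems give a stabilizing controller with cost at most $1+4\kappa\rho^{2t}$ times the optimum (Theorem 2). The numbers $\kappa$ and $\rho<1$ are explicit and depend only on norm bounds, not on the graph or the pattern. Delays are respected exactly, and the closed loop has radius at most $d+d_0+1$. One can always take $d_0\le d$, which stays within the bound $2d+2$ of [1]. The case $t=0$ is the separation design.
2. Under uniform norm and stability bounds, a second design has radius at most $d+2d_0+2$ and adds only $O(\log(1/\varepsilon))$ to the order of each entry (Theorem 3). For a pure delay-and-radius constraint with large $d$, it also gives an exactly feasible solution whose loss is exponentially small in $d$ (Corollary 1). This extends the decay results of [10], [11] to output feedback, delays and arbitrary graphs, for plants that admit localized references.
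3. Neither logarithm can be improved (Theorem 4). In particular, [1, Theorem 3] has no exact local analogue for output feedback. A local rule that is allowed no margin in the radius can lose a constant factor (Theorem 5).

The new ingredient is a surrogate cost that removes the row constraints and is uniformly strongly convex for every pattern. The correction map inside it is a form of the Youla parameterization and extends the separation formula of [2], [3]. Obtaining locality from Chebyshev polynomials is an idea of Demko, Moss and Smith [14]. The weighting argument in Section IV is that of Combes and Thomas [15].

**Paper Structure.** Section II states the problem. Section III derives the local Riccati solution, and Section IV gives the low-order design. Section V proves the lower bounds on two explicit networks.

**Notation.** A transfer matrix $\mathbf G(z)=\sum_k z^{-k}G[k]$ has kernels $G[k]$, and its *order* is its McMillan degree. The stable, proper, real rational matrices form $\mathcal{RH}_\infty$. We write $\mathbf G^\sim(z)=\mathbf G(1/z)^{\mathsf T}$. The operation $[\cdot]_+$ keeps the terms with $k\ge1$ of a Laurent series on the unit circle. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $\mathcal H_2$ and $\mathcal H_\infty$ norms, and $e_j$ is a standard basis vector.

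## II. PRELIMINARIES

The plant is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),\tag{1}$$
with $x(t)\in\mathbb R^n$. The noises are independent and white, with covariances $W,V\succ0$. States and inputs are weighted by $Q,R\succ0$. Put $L=\operatorname{diag}(Q,R)$ and $M=\operatorname{diag}(W,V)$.

Each scalar signal belongs to one of the $N$ nodes of an undirected graph. A matrix or transfer matrix has *radius* at most $r$ if its entries vanish between nodes more than $r$ hops apart. Radii are subadditive under multiplication. We assume that $A,B,C,Q,R,W,V$ have radius at most one.

### A. System Level Synthesis

Write
$$\mathbf Z_L=\begin{bmatrix}zI-A&-B\end{bmatrix},\quad \mathbf Z_R=\begin{bmatrix}zI-A\\-C\end{bmatrix},\quad E_L=\begin{bmatrix}I&0\end{bmatrix},\quad E_R=\begin{bmatrix}I\\0\end{bmatrix}.$$
Let $\mathbf\Phi=\begin{bmatrix}\mathbf\Phi_{xx}&\mathbf\Phi_{xy}\\ \mathbf\Phi_{ux}&\mathbf\Phi_{uy}\end{bmatrix}$ denote the closed-loop map from $(w,v)$ to $(x,u)$. As in [1], all four blocks are strictly proper.

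**Theorem 1** ([2], [3]). *A matrix $\mathbf\Phi\in\frac1z\mathcal{RH}_\infty$ is the closed-loop map of (1) under an internally stabilizing linear controller if and only if*
$$\mathbf Z_L\mathbf\Phi=E_L,\tag{2a}$$
$$\mathbf\Phi\mathbf Z_R=E_R.\tag{2b}$$
*In that case an internally stabilizing implementation is*
$$z\boldsymbol\beta=z(I-z\mathbf\Phi_{xx})\boldsymbol\beta-z\mathbf\Phi_{xy}\mathbf y,\qquad \mathbf u=z\mathbf\Phi_{ux}\boldsymbol\beta+\mathbf\Phi_{uy}\mathbf y.\tag{3}$$

We call such a $\mathbf\Phi$ *achievable*.

### B. System-level Constraints

**Definition 1** (Patterns). A pattern $\mathcal S$ specifies, for each $k\ge1$, which entries of the $k$th kernel may be nonzero. We write $\mathbf Y\in\mathcal S$ if $\mathbf Y$ complies. The pattern has radius $d\le\infty$ if it permits no entry between nodes more than $d$ hops apart. It *settles* if it is constant for all $k$ from some $k_0$ on.

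The $d$-delayed localization constraints of [1] have radius $d$ and settle. Our designs enlarge the radius but never violate the delays, so we describe the delays separately.

**Definition 2** (Delay pattern). Let $\tau(i,j)\in[0,\infty]$ be the communication time from node $j$ to node $i$. It satisfies $\tau(i,i)=0$ and the triangle inequality. Let $\mathcal C_s$ consist of the causal $\mathbf G$ whose block $G[k]_{ij}$ vanishes whenever $k+s<\tau(i,j)$. Fix numbers $h_u,h_y$ such that
$$z^{-1}A\in\mathcal C_0,\qquad z^{-1}B\in\mathcal C_{-h_u},\qquad z^{-1}C\in\mathcal C_{-h_y}.\tag{4}$$
The delay pattern $\mathcal D$ is given by
$$\mathbf Y\in\mathcal D\iff z\mathbf Y\in\begin{bmatrix}\mathcal C_0&\mathcal C_{h_y}\\ \mathcal C_{h_u}&\mathcal C_{h_u+h_y}\end{bmatrix}.$$

Condition (4) says that communication is at least as fast as the plant. The triangle inequality gives
$$\mathcal C_s\,\mathcal C_{s'}\subseteq\mathcal C_{s+s'}.\tag{5}$$
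For achievable $\mathbf\Phi$, the condition on $\mathbf\Phi_{uy}$ implies the other three. To see this, solve (2) for the other blocks and use $(I-z^{-1}A)^{-1}\in\mathcal C_0$, as a formal series.

Taking $\tau\equiv0$ and $h_u=h_y=0$ imposes no delay. In the model of [1], $C$ is block diagonal. There we may take $\tau$ to be the directed hop distance of the plant and $(h_u,h_y)=(0,1)$. Then $\Phi_{uy}[k]$ reaches at most $k$ hops, which is the delay constraint of [1]. Intersecting the pattern of [1] with $\mathcal D$ therefore removes no feasible point.

### C. The Output-feedback SLS Problem

For a pattern $\mathcal S\subseteq\mathcal D$, the problem is
$$J^\star(\mathcal S)=\inf\{J(\mathbf\Phi):\ \mathbf\Phi\in\mathcal S\text{ achievable}\},\qquad J(\mathbf Y)=\|L^{1/2}\mathbf YM^{1/2}\|_2^2.\tag{OF-SLS}$$
We call $\mathcal S$ *feasible* if it contains an achievable map.

**Definition 3** (References). A *reference filter* is a $\mathbf\Psi\in\frac1z\mathcal{RH}_\infty$ with $\mathbf\Psi\mathbf Z_R=I$ and $E_R\mathbf\Psi\in\mathcal D$. A *reference feedback* is a $\mathbf\Xi\in\frac1z\mathcal{RH}_\infty$ with $\mathbf Z_L\mathbf\Xi=I$ and $\mathbf\Xi E_L\in\mathcal D$. We write $d_0<\infty$ for a bound on the radius of the references in use.

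References need not be optimal. If $\mathcal S$ is feasible and has finite radius $d$, the first block row and column of any feasible point are references with $d_0=d$. Smaller radii are often available. References can also be computed locally, by Lemma 3 below and its transpose.

**Definition 4** (Range). A synthesis rule has *range* $r$ if the columns of its output at node $j$ depend only on the data within $r$ hops of $j$. The data are the entries of $A,B,C,L,M$, the pattern $\mathcal S$, and the references. The rule may also know the graph, the delay pattern, and the constants in the hypotheses.

## III. NEAR-OPTIMAL SOLUTION TO OUTPUT-FEEDBACK SLS

In this section $\mathcal S\subseteq\mathcal D$ is feasible, settles, and has radius $d<\infty$. We fix a reference filter $\mathbf\Psi$. The pattern and (2a) act on one column at a time, and we keep them as constraints. The coupling constraint (2b) is enforced by a correction, whose size we add to the cost.

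### A. Derivation of the Solution

Let $\mathbf P=I-\mathbf Z_R\mathbf\Psi\in\mathcal{RH}_\infty$, which has radius at most $d_0+1$. Define
$$\Pi(\mathbf Y)=\mathbf Y+(E_R-\mathbf Y\mathbf Z_R)\mathbf\Psi=E_R\mathbf\Psi+\mathbf Y\mathbf P.\tag{6}$$

**Lemma 1.** *The map $\Pi$ fixes every achievable map. If $\mathbf Y\in\frac1z\mathcal{RH}_\infty$ satisfies (2a), then $\Pi(\mathbf Y)$ is achievable. Moreover, $\Pi$ maps $\mathcal D$ into $\mathcal D$ and increases the radius by at most $d_0+1$.*

*Proof.* The first claim and the radius bound are immediate from (6). So is $\Pi(\mathbf Y)\in\frac1z\mathcal{RH}_\infty$. Since $\mathbf\Psi\mathbf Z_R=I$, we have $\Pi(\mathbf Y)\mathbf Z_R=E_R$. Since $\mathbf Z_LE_R=zI-A=E_L\mathbf Z_R$,
$$\mathbf Z_L\Pi(\mathbf Y)=E_L+(\mathbf Z_LE_R-E_L\mathbf Z_R)\mathbf\Psi=E_L.$$
Finally, (4) and (5) give
$$\mathbf P=I-(z^{-1}\mathbf Z_R)(z\mathbf\Psi)\in\begin{bmatrix}\mathcal C_0&\mathcal C_{h_y}\\ \mathcal C_{-h_y}&\mathcal C_0\end{bmatrix}.$$
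By (5) again, $\mathbf Y\in\mathcal D$ implies $\mathbf Y\mathbf P\in\mathcal D$. ∎

One could try to minimize $J(\Pi(\mathbf Y))$. However, $\Pi$ is not injective, so this cost need not be well conditioned on a pattern. We use instead
$$F(\mathbf Y)=J(\Pi(\mathbf Y))+J(\Pi(\mathbf Y)-\mathbf Y).\tag{7}$$
This function bounds the cost of $\Pi(\mathbf Y)$ from above and equals $J$ on achievable maps. The second term has weight one, and no penalty parameter has to tend to infinity.

Let $\mathcal H$ be the space of square-summable sequences $\{Y[k]\}_{k\ge1}$ of matrices of the size of $\Phi[k]$. We state the next lemma for a general affine map, since it is used again in Section IV.

**Lemma 2.** *Give $\mathcal H$ an inner product equivalent to the standard one. Let $\Pi$ be a continuous affine map on $\mathcal H$ with linear part $\mathcal P$, and define $F$ by (7). Suppose that $0<\alpha<\beta$ and that, for all $\mathbf D\in\mathcal H$,*
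$$J(\mathbf D)\ge2\alpha\|\mathbf D\|^2,\qquad J(\mathcal P\mathbf D)+J(\mathcal P\mathbf D-\mathbf D)\le\beta\|\mathbf D\|^2.$$
*Put $\kappa=\beta/\alpha$ and $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Let $\mathcal A$ be a nonempty closed affine subspace, with orthogonal projection $\operatorname{proj}_{\mathcal A}$. Fix $t\ge0$, set $\mathbf Y_0=\operatorname{proj}_{\mathcal A}(0)$, and for $s=1,\dots,t$ set*
$$\mathbf Y_s=\operatorname{proj}_{\mathcal A}\Big(\mathbf Y_{s-1}-\frac{\nabla F(\mathbf Y_{s-1})}{2\mu_s}\Big),\qquad \mu_s=\frac{\beta+\alpha}2+\frac{\beta-\alpha}2\cos\frac{(2s-1)\pi}{2t}.\tag{8}$$
*Then*
$$F(\mathbf Y_t)\le(1+4\kappa\rho^{2t})\min_{\mathcal A}F\qquad\text{and}\qquad F(\mathbf Y_0)\le(1+\kappa)\min_{\mathcal A}F.$$

*Proof.* Apply $J(\mathbf X-\mathbf X')\le2J(\mathbf X)+2J(\mathbf X')$ with $\mathbf X=\Pi(\mathbf Y)$ and $\mathbf X'=\Pi(\mathbf Y)-\mathbf Y$. This gives
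$$F(\mathbf Y)\ge\tfrac12J(\mathbf Y)\ge\alpha\|\mathbf Y\|^2.\tag{9}$$
The same argument, with $\mathcal P$ in place of $\Pi$, bounds the quadratic part of $F$ below by $\alpha\|\mathbf D\|^2$.

Hence $F$ has a unique minimizer $\mathbf Y^\star$ on $\mathcal A$. For $\mathbf D$ in the subspace $\mathcal A_0=\mathcal A-\mathcal A$,
$$F(\mathbf Y^\star+\mathbf D)=F(\mathbf Y^\star)+\langle\mathbf D,H\mathbf D\rangle,\tag{10}$$
where $H$ is self-adjoint on $\mathcal A_0$ with spectrum in $[\alpha,\beta]$. By (8),
$$\mathbf Y_t-\mathbf Y^\star=p(H)(\mathbf Y_0-\mathbf Y^\star),\qquad p(x)=\prod_{s=1}^t(1-x/\mu_s).$$
The polynomial $p$ is the Chebyshev polynomial of $[\alpha,\beta]$, normalized by $p(0)=1$. Thus $|p|\le2/(\rho^t+\rho^{-t})\le2\rho^t$ on that interval.

Since $\mathbf Y_0\perp\mathcal A_0$, (9) gives
$$\|\mathbf Y_0-\mathbf Y^\star\|^2\le\|\mathbf Y^\star\|^2\le F(\mathbf Y^\star)/\alpha.$$
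Both claims now follow from (10). ∎

For the rest of this section we take
$$\langle\mathbf X,\mathbf Y\rangle=\sum_k\operatorname{tr}\big(X[k]^{\mathsf T}LY[k]\big),\qquad \mathcal A=\{\mathbf Y\in\mathcal H:\ \mathbf Y\in\mathcal S,\ \mathbf Z_L\mathbf Y=E_L\}.$$
The set $\mathcal A$ is closed and affine, and it contains every feasible point. With $\Pi$ from (6), the hypotheses of Lemma 2 hold for any $\alpha<\beta$ with
$$0<\alpha\le\tfrac12\lambda_{\min}(M),\qquad \beta\ge\lambda_{\max}(M)\big(\|\mathbf P\|_\infty^2+\|I-\mathbf P\|_\infty^2\big).\tag{11}$$
Expanding (7) gives
$$\tfrac12\nabla F(\mathbf Y)=\big[\mathbf Y\mathbf\Sigma+E_R\mathbf\Psi M(2\mathbf P-I)^\sim\big]_+,\qquad \mathbf\Sigma=\mathbf PM\mathbf P^\sim+(I-\mathbf P)M(I-\mathbf P)^\sim.\tag{12}$$

The projection onto $\mathcal A$ splits over columns. Suppose column $\ell$ belongs to node $j$, and let $\mathbf g$ be the column to be projected. Its projection $\boldsymbol\varphi=(\boldsymbol\varphi_x,\boldsymbol\varphi_u)$ solves
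$$\begin{aligned}\min\quad&\sum_{k\ge1}(\varphi[k]-g[k])^{\mathsf T}L(\varphi[k]-g[k])\\ \text{s.t.}\quad&\varphi_x[k+1]=A\varphi_x[k]+B\varphi_u[k],\qquad \varphi_x[1]=E_Le_\ell,\\ &\boldsymbol\varphi\text{ complies with column }\ell\text{ of }\mathcal S.\end{aligned}\tag{13}$$
This is the column problem of [1] with a tracking term. We remove its constraints as in [1], [4]. Those papers need the constraints to be solvable for the input at every local state, which we avoid by restricting the state space.

**Lemma 3.** *If $\mathbf g\in\frac1z\mathcal{RH}_\infty$, then the solution of (13) lies in $\frac1z\mathcal{RH}_\infty$. It depends only on the data and the entries of $\mathbf g$ within $d+1$ hops of $j$. It is given by one algebraic Riccati equation and a finite Riccati recursion.*

*Proof.* The unknown vanishes beyond $d$ hops, and $A,B,L$ have radius at most one. Everything beyond $d+1$ hops therefore contributes only trivial constraints and a constant cost.

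Realize the remaining part of $\mathbf g$ as $g[k]=C_g\zeta[k]$ and $\zeta[k+1]=A_g\zeta[k]$, with $A_g$ stable. Let $\xi$ consist of $\zeta$ and the entries of $\varphi_x$ within $d$ hops, and restrict $\varphi_u$ in the same way. Add $|\zeta[k]|^2$ to the stage cost. This changes the total by a constant and makes the stage cost positive definite in $(\xi,\varphi_u)$.

The dynamics of $\xi$ are linear and time invariant. The other constraints say that $(\xi[k],\varphi_u[k])$ lies in a subspace $\mathcal K[k]$, which is constant for $k\ge k_0$. Let $\mathcal V[k]$ be the subspace of states from which a square-summable admissible trajectory starts at time $k$. It is also constant for $k\ge k_0$, and $\xi[1]\in\mathcal V[1]$ by feasibility.

For $\xi\in\mathcal V[k]$, consider the inputs that respect $\mathcal K[k]$ and lead into $\mathcal V[k+1]$. They are the solutions of a consistent linear system, so they have the form
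$$\varphi_u=K[k]\xi+U[k]r,$$
with $U[k]$ injective and $r$ free. Choose both matrices constant for $k\ge k_0$.

Substitution gives an unconstrained LQR problem on the spaces $\mathcal V[k]$, with input $r$ and positive definite stage cost. From time $k_0$ on it is time invariant, and it is stabilizable by the definition of $\mathcal V[k_0]$. The stabilizing solution of its algebraic Riccati equation is the cost-to-go at $k_0$. A backward Riccati recursion treats the earlier steps. The optimal trajectory follows a stable linear recursion from $k_0$ on, so it is rational and stable, of order at most $k_0+\dim\xi$. ∎

The space $\mathcal V[k_0]$ is the largest output-nulling stabilizability subspace, and is computed by the standard algorithms of [16]. The earlier spaces follow by backward recursion.

**Algorithm 1** (Synthesis at node $j$).

1. Solve (13) with $\mathbf g=0$ for each column at $j$. These are the columns of $\mathbf Y_0$.
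2. For $s=1,\dots,t$, receive the columns of $\mathbf Y_{s-1}$ from the nodes within $2d_0+3$ hops. Use (12) to form the argument of the projection in (8), and solve (13).
3. Receive the columns of $\mathbf Y_t$ from the nodes within $d_0+1$ hops. Return the columns at $j$ of $\mathbf\Phi_t=\Pi(\mathbf Y_t)$.

**Theorem 2.** *Let $\mathcal S\subseteq\mathcal D$ be a feasible pattern that settles and has radius $d<\infty$. Let $\mathbf\Psi$ be a reference filter of radius $d_0$. Choose $\alpha<\beta$ as in (11), and put $\kappa=\beta/\alpha$ and $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. For every $t\ge0$:*

1. *The map $\mathbf\Phi_t$ is achievable, lies in $\mathcal D$, and has radius at most $d+d_0+1$.*
2. *Its cost satisfies $J(\mathbf\Phi_t)\le(1+4\kappa\rho^{2t})\,J^\star(\mathcal S)$.*
3. *Algorithm 1 has range $d+d_0+2+(2d_0+3)t$.*

*In particular, for $0<\varepsilon\le1$, taking $t=\lceil\frac{\sqrt\kappa}{4}\ln\frac{4\kappa}{\varepsilon}\rceil$ gives $J(\mathbf\Phi_t)\le(1+\varepsilon)J^\star(\mathcal S)$.*

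*Proof.* If $\mathbf Y\in\frac1z\mathcal{RH}_\infty$, the expression inside the brackets in (12) is rational with no poles on the unit circle. Hence $\nabla F(\mathbf Y)\in\frac1z\mathcal{RH}_\infty$. By Lemma 3 and induction, $\mathbf Y_t\in\mathcal A\cap\frac1z\mathcal{RH}_\infty$. Lemma 1 then gives the first claim.

Every feasible $\mathbf\Phi$ lies in $\mathcal A$ and satisfies $F(\mathbf\Phi)=J(\mathbf\Phi)$. Thus $\min_{\mathcal A}F\le J^\star(\mathcal S)$. Since $J(\mathbf\Phi_t)\le F(\mathbf Y_t)$, Lemma 2 gives the second claim.

By Lemma 3, the columns of $\mathbf Y_0$ have range $d+1$. The matrix $\mathbf\Sigma$ has radius at most $2d_0+3$. A column of (12) at $j$ therefore uses only data, and columns of $\mathbf Y$, within $2d_0+3$ hops of $j$. Each round adds at most $2d_0+3$ to the range, and applying (6) adds $d_0+1$. This is the third claim.

The last statement follows from $\rho\le e^{-2/\sqrt\kappa}$. ∎

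A node that knows the data within this range can carry out all the rounds itself, without communication. Suppose also that the node degrees, the subsystem dimensions, $d$, $d_0$, $k_0$ and the orders of the entries of $\mathbf\Psi$ are bounded. Then, for fixed $t$, the order bound in the proof of Lemma 3 shows that all the Riccati equations have sizes bounded independently of $N$.

### B. The Separation Design and State Feedback

The starting point is $\mathbf Y_0=\mathbf\Phi^{\rm SF}E_L$, where $\mathbf\Phi^{\rm SF}$ is the optimal state-feedback response for the first block column of $\mathcal S$ and unit noise covariance. Hence
$$\mathbf\Phi_0=\mathbf\Phi^{\rm SF}E_L+E_R\mathbf\Psi-\mathbf\Phi^{\rm SF}(zI-A)\mathbf\Psi.$$
This is the separation design [1, Eq. (19)] formed from $\mathbf\Phi^{\rm SF}$ and $\mathbf\Psi$. Under the hypotheses of Theorem 2, Lemma 2 shows that its cost is at most $(1+\kappa)J^\star(\mathcal S)$.

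For state feedback, delete the measurement columns and (2b), and let $\Pi$ be the identity. Then $F=J$. If $W=I$, the point $\mathbf Y_0$ is already optimal, which recovers the solution in [1, Theorem 3]. If the noise is correlated between neighbors, the problem no longer splits over columns. Iteration (8) still applies, with $\kappa=2\lambda_{\max}(W)/\lambda_{\min}(W)$, and its iterates stay in the original pattern.

## IV. A CONTROLLER OF LOGARITHMIC ORDER

The order of $\mathbf\Phi_t$ may grow quickly with $t$. To control it, we also correct (2a), using a reference feedback. The free variable can then be truncated in time. The closed loop itself is not required to be FIR.

**Assumption 1.** There are references $\mathbf\Xi,\mathbf\Psi$ of radius $d_0$, and constants $c\ge1$ and $\sigma\in(0,1)$, such that:

- $\|A\|,\|B\|,\|C\|\le c$, and the eigenvalues of $L$ and $M$ lie in $[1/c,c]$;
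- $\mathbf\Xi$ and $\mathbf\Psi$ have no poles in $|z|\ge\sigma$, and their norms there are at most $c$.

Let $\nu$ be the largest order of a row of $\mathbf\Xi$ or a column of $\mathbf\Psi$. Put $\mathbf P'=I-\mathbf\Xi\mathbf Z_L$ and $\mathbf\Phi^\circ=E_R\mathbf\Psi+\mathbf\Xi E_L\mathbf P$, and define
$$\Pi'(\mathbf Y)=\Pi(\mathbf\Xi E_L+\mathbf P'\mathbf Y)=\mathbf\Phi^\circ+\mathbf P'\mathbf Y\mathbf P.\tag{14}$$
The inner map $\mathbf Y\mapsto\mathbf\Xi E_L+\mathbf P'\mathbf Y$ always produces a solution of (2a), and it fixes such solutions. By (4) and (5) it preserves $\mathcal D$, and it increases the radius by at most $d_0+1$.

Lemma 1 now shows that $\Pi'(\mathbf Y)$ is achievable for every $\mathbf Y\in\frac1z\mathcal{RH}_\infty$. It also shows that $\Pi'$ fixes achievable maps, preserves $\mathcal D$, and increases the radius by at most $2d_0+2$.

In this section $\mathcal H$ has the unweighted inner product. Let $F'$ be (7) with $\Pi'$ in place of $\Pi$. Let $\mathcal S_T$ consist of the $\mathbf Y\in\mathcal S$ with $Y[k]=0$ for $k>T$. The design runs $T$ steps of (8) for $F'$ on $\mathcal A=\mathcal S_T$, and returns $\mathbf\Phi=\Pi'(\mathbf Y_T)$. The projection now only sets entries to zero.

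**Theorem 3.** *Let Assumption 1 hold, and let $\mathcal S\subseteq\mathcal D$ be feasible with radius $d\le\infty$. There are positive constants $\alpha,\beta,c_1,\gamma$, depending only on $c$ and $\sigma$, such that for every $T\ge1$ the design above has the following properties:*

1. *The map $\mathbf\Phi$ is achievable, lies in $\mathcal D$, and has radius at most $\min\{d+2d_0+2,\ (4d_0+6)(T+1)\}$.*
2. *Its cost satisfies $J(\mathbf\Phi)\le(1+c_1e^{-\gamma T})\,J^\star(\mathcal S)$.*
3. *The design has range $(6d_0+9)(T+1)$.*
4. *Every entry of $\mathbf\Phi$ has order at most $T+2\nu$.*

*Proof.* All constants in $O(\cdot)$ depend only on $c$ and $\sigma$. By the maximum principle, $z\mathbf\Xi$ and $z\mathbf\Psi$ have norm at most $c$ on $|z|\ge\sigma$. Hence $\mathbf P$, $\mathbf P'$ and $\mathbf\Phi^\circ$ have norm $O(1)$ there. Lemma 2 therefore applies with $\alpha=1/(2c^2)$ and some $\beta=O(1)$.

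*Decay in time.* Write $\mathcal P\mathbf Y=\mathbf P'\mathbf Y\mathbf P$ and $\Omega\mathbf Y=L\mathbf YM$. Let $\pi_{\mathcal S}$ set the entries outside $\mathcal S$ to zero. The minimizer $\mathbf Y^\star$ of $F'$ on $\mathcal H\cap\mathcal S$ is the unique solution of $H\mathbf Y^\star=-\mathbf b$ in that space, where
$$H=\pi_{\mathcal S}\big[\mathcal P^*\Omega\mathcal P+(I-\mathcal P)^*\Omega(I-\mathcal P)\big]\succeq\alpha I,\qquad \mathbf b=\pi_{\mathcal S}(2\mathcal P-I)^*\Omega\mathbf\Phi^\circ.\tag{15}$$
Since $F'=J$ at feasible points, $F'(\mathbf Y^\star)\le J^\star(\mathcal S)$.

For $\eta$ near $1$, put $\mathcal P_\eta\mathbf Y=\mathbf P'(\eta z)\mathbf Y(z)\mathbf P(\eta z)$. Cauchy's estimate gives $\|\mathcal P_\eta-\mathcal P\|=O(|\eta-1|)$.

For $1<\eta<1/\sigma$, let $\Delta$ multiply the $k$th kernel by $\eta^{-k}$. This operator is bounded and self-adjoint, and it commutes with $\pi_{\mathcal S}$ and $\Omega$. We have $\mathcal P\Delta=\Delta\mathcal P_{1/\eta}$. Taking adjoints in $\Delta\mathcal P=\mathcal P_\eta\Delta$ gives $\mathcal P^*\Delta=\Delta\mathcal P_\eta^*$. Consequently $H\Delta=\Delta H_\eta$ and $\mathbf b=\Delta\mathbf b_\eta$, where
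$$H_\eta=\pi_{\mathcal S}\big[\mathcal P_\eta^*\Omega\mathcal P_{1/\eta}+(I-\mathcal P_\eta)^*\Omega(I-\mathcal P_{1/\eta})\big],\qquad \mathbf b_\eta=\pi_{\mathcal S}(2\mathcal P_\eta-I)^*\Omega\,\mathbf\Phi^\circ(z/\eta).$$

Fix $\eta>1$, depending only on $c$ and $\sigma$, so that $\|H_\eta-H\|\le\alpha/2$. Then $H_\eta$ is invertible on $\mathcal H\cap\mathcal S$, with $\|H_\eta^{-1}\|\le2/\alpha$, and
$$\mathbf Y^\star=-\Delta H_\eta^{-1}\mathbf b_\eta.$$
The matrix $\mathbf\Phi^\circ(z)$ has rank at most $2n$, so $\|\mathbf b_\eta\|_2^2=O(n)$. The kernels of $\mathbf Y^\star$ with $k>T$ thus have total squared norm $O(n\eta^{-2T})$.

*Cost.* Every achievable map has $\Phi_{xx}[1]=I$, so $J^\star(\mathcal S)\ge\operatorname{tr}(QW)\ge n/c^2$. Truncating $\mathbf Y^\star$ and using (10) gives
$$\min_{\mathcal S_T}F'\le\big(1+O(\eta^{-2T})\big)J^\star(\mathcal S).$$
By Lemma 2,
$$J(\mathbf\Phi)\le F'(\mathbf Y_T)\le(1+4\kappa\rho^{2T})\min_{\mathcal S_T}F'.$$
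These two bounds prove the second claim.

*Radius and range.* Let $r_0=2d_0+3$. The operators $\mathcal P$ and $\mathcal P^*$ move each index of an entry by at most $d_0+1$ hops, and $\Omega$ moves each by at most one. By (15), a step of (8) updates an entry between nodes $i$ and $j$ from entries whose indices lie within $r_0$ hops of $i$ and $j$, respectively. It uses only data within $r_0$ hops of $i$ or $j$.

The map $\mathbf\Phi^\circ$ has radius at most $2d_0+1$, so $\mathbf b$ has radius at most $4d_0+5<2r_0$. Since $\mathbf Y_0=0$, the radius of $\mathbf Y_T$ is at most $\min\{d,2r_0T\}$. The properties of $\Pi'$ give the first claim.

An entry of $\mathbf\Phi$ between $i$ and $j$ uses data within $r_0(T+1)$ hops of $i$ or $j$. It vanishes unless $i$ is within $2r_0(T+1)$ hops of $j$. This gives the third claim.

*Order.* Write all rational functions in the variable $z^{-1}$. Row $a$ of $\mathbf\Xi$ and row $a$ of $\mathbf P'$ have a common denominator, such that it and all numerators have degree at most $\nu$. The same holds for column $b$ of $\mathbf\Psi$ and of $\mathbf P$. By (14), the entry $\mathbf\Phi(a,b)$ has a denominator of degree at most $2\nu$ and a numerator of degree at most $T+2\nu$. ∎

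Taking $T=O(\log(1/\varepsilon))$ gives relative loss at most $\varepsilon$. If $d$, $d_0$, $\nu$, the node degrees and the subsystem dimensions are bounded, realizing (3) entry by entry takes $O(\log(1/\varepsilon))$ states per node.

When the prescribed radius is large, we can also avoid the margin altogether. Let $\mathcal D_d$ be the pattern $\mathcal D$ restricted to radius $d$.

**Corollary 1.** *Let Assumption 1 hold and let $d\ge8d_0+12$. There is a rule of range $3d/2$ that returns an achievable $\mathbf\Phi\in\mathcal D_d$ with*
$$J^\star(\mathcal D)\le J^\star(\mathcal D_d)\le J(\mathbf\Phi)\le\Big(1+c_1e^{2\gamma}e^{-\gamma d/(4d_0+6)}\Big)J^\star(\mathcal D).$$

*Proof.* The pattern $\mathcal D$ is feasible because it contains $\mathbf\Phi^\circ$. Apply Theorem 3 with $\mathcal S=\mathcal D$ and $T=\lfloor d/(4d_0+6)\rfloor-1$. ∎

## V. LIMITS OF LOCAL SYNTHESIS

In both examples $A$ is stable and block diagonal. We use the open-loop references $\mathbf\Xi=E_R(zI-A)^{-1}$ and $\mathbf\Psi=(zI-A)^{-1}E_L$. Thus $d_0=0$ and $\nu\le3$, and Assumption 1 holds with constants independent of $N$. Every $\mathbf\Phi_{uy}\in\frac1z\mathcal{RH}_\infty$ determines exactly one achievable map.

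### A. Range and Order

Consider a chain of $N\ge2$ nodes with $N+1$ prime. Let $\mathbb A$ be its adjacency matrix and put $\Gamma=I+\mathbb A/4$. Each node holds one component of each of $x^1,x^2,x^3,u,y\in\mathbb R^N$. For $\theta\in\{0,e_N\}$, the dynamics are
$$\begin{aligned}x^1(t+1)&=w^1(t), & x^2(t+1)&=\operatorname{diag}(\theta)x^1(t)+u(t)+w^2(t),\\ y(t)&=x^1(t)+v(t), & x^3(t+1)&=x^2(t)+u(t)+w^3(t).\end{aligned}$$
Take $W=\operatorname{diag}(\Gamma,I,I)$, $Q=\operatorname{diag}(I,I,\Gamma)$ and $R=V=I$. No communication is allowed: $\tau(i,j)=\infty$ for $i\ne j$, $h_u=h_y=0$, and $\mathcal S=\mathcal D$.

**Theorem 4.** *There is an absolute constant $\delta\in(0,1)$ such that the following hold for these chains.*

1. *Let $\theta=e_N$, and let $\mathbf\Phi\in\mathcal D$ be achievable. If some diagonal entry of $\mathbf\Phi_{uy}$ has order less than $N$, then $J(\mathbf\Phi)\ge(1+\delta^N)J^\star(\mathcal S)$.*
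2. *Every rule of range at most $N-2$ that returns achievable maps in $\mathcal D$ has cost at least $(1+\delta^N)J^\star(\mathcal S)$ for one of the two values of $\theta$.*

*Proof.* Write $z\mathbf\Phi_{uy}=\operatorname{diag}(\mathbf q)$ and $\mathbf f=1+z^{-1}$. Let $G=I+\mathbb A/16$, the entrywise square of $\Gamma$. The signals $x^1$, $u$ and $x^2$ contribute $N$, $2\|\mathbf q\|_2^2$ and $N+|\theta|^2+2\|\mathbf q\|_2^2$ to the cost. Also,
$$\mathbf x^3=z^{-2}\operatorname{diag}(\theta+\mathbf f\mathbf q)\,\mathbf x^1+z^{-2}\operatorname{diag}(\mathbf f\mathbf q)\,\mathbf v+z^{-2}\mathbf w^2+z^{-1}\mathbf w^3.$$
Therefore
$$J=4N+|\theta|^2+\|G^{1/2}(\theta+\mathbf f\mathbf q)\|_2^2+\|\mathbf f\mathbf q\|_2^2+4\|\mathbf q\|_2^2.$$
Let $\mathbf q^\star$ be the minimizer over $\mathcal H_2$. It is zero for $\theta=0$, and we show next that it is rational and stable for $\theta=e_N$. Hence
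$$J-J^\star(\mathcal S)\ge4\|\mathbf q-\mathbf q^\star\|_2^2,\qquad J^\star(\mathcal S)\le4N+2.\tag{16}$$

Let $\theta=e_N$ and $\phi_\ell=\pi\ell/(N+1)$. The eigenvalues of $G$ are $g_\ell=1+\frac18\cos\phi_\ell$. Its orthonormal eigenvectors have entries $U_{i\ell}=\sqrt{2/(N+1)}\,\sin(i\phi_\ell)$.

Define $a_\ell\in(0,1)$ by $a_\ell+1/a_\ell=2+4/(g_\ell+1)$, and put $b_\ell=(g_\ell+1)/a_\ell$. On the unit circle,
$$(g_\ell+1)|\mathbf f|^2+4=b_\ell|1+a_\ell z^{-1}|^2.$$
With $\tilde{\mathbf q}=U^{\mathsf T}\mathbf q$, the cost is a constant plus
$$\sum_\ell\Big(2g_\ell U_{N\ell}\,\tilde q_\ell[0]+b_\ell\|(1+a_\ell z^{-1})\tilde{\mathbf q}_\ell\|_2^2\Big).$$
It is minimized when $(1+a_\ell z^{-1})\tilde{\mathbf q}_\ell=-g_\ell U_{N\ell}/b_\ell$. Thus
$$q_i^\star[k]=\sum_{\ell=1}^N\omega_{i\ell}(-a_\ell)^k,\qquad \omega_{i\ell}=-U_{i\ell}U_{N\ell}\,g_\ell/b_\ell.\tag{17}$$

Below, $\delta_1,\delta_2,\delta_3$ are positive absolute constants. Since $N+1$ is prime, $|\sin(i\phi_\ell)|\ge2/(N+1)$ for all $i$ and $\ell$. Hence $|\omega_{i\ell}|\ge\delta_1N^{-3}$.

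The characteristic polynomial of $\mathbb A$ at $2\cos\phi$ is $\sin((N+1)\phi)/\sin\phi$. Differentiating at a root gives
$$\prod_{m\ne\ell}|g_\ell-g_m|=16^{1-N}\frac{N+1}{2\sin^2\phi_\ell}\ge16^{1-N}.$$
The map $g\mapsto a$ has a continuous positive derivative on $[7/8,9/8]$. It follows that $\prod_{m\neq\ell}|a_\ell-a_m|\ge\delta_2^N$.

Let $\mathsf V$ be the Vandermonde matrix with entries $(-a_\ell)^k$, where $0\le k<N$ indexes the rows. The rows of $\mathsf V^{-1}$ hold the coefficients of the Lagrange polynomials, so each has $\ell_1$ norm at most $(2/\delta_2)^N$. By (17), the Hankel matrix of $\mathbf q_i^\star$ is
$$\big(q_i^\star[k+l]\big)_{k,l=0}^{N-1}=\mathsf V\operatorname{diag}(\omega_{i1},\dots,\omega_{iN})\mathsf V^{\mathsf T}.$$
Its smallest singular value is therefore at least $\delta_3^N$.

If $z^{-1}\mathbf q_i$ has order less than $N$, the corresponding Hankel matrix of $\mathbf q_i$ is singular. The difference of the two Hankel matrices has Frobenius norm at most $\sqrt N\|\mathbf q_i-\mathbf q_i^\star\|_2$. Hence
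$$\|\mathbf q_i-\mathbf q_i^\star\|_2\ge\delta_3^N/\sqrt N.\tag{18}$$
Together with (16), this proves the first claim once the polynomial factors are absorbed into $\delta^N$.

A rule of range $N-2$ returns the same $\mathbf q_1$ for both values of $\theta$. By (18), applied to the zero filter, the two optimal values of $\mathbf q_1$ are at least $\delta_3^N/\sqrt N$ apart. The rule misses one of them by at least half this distance, and (16) gives the second claim. ∎

By Bertrand's postulate, for each small $\varepsilon$ there is such a chain with $\delta^N>\varepsilon$ and $N=\Omega(\log(1/\varepsilon))$. The range in Theorems 2 and 3, and the order in Theorem 3, thus have the best possible worst-case dependence on $\varepsilon$.

### B. The Localization Margin

Let $N\ge15$ be odd, and index scalar subsystems by $\mathbb Z_N$. Call $i-j$ the *offset* of entry $(i,j)$. Join two nodes when their offset is $\pm1$, $\pm3$, $\pm4$ or $\pm5$. There are no delays, and $\mathcal S$ permits all entries of radius one. In particular, it forbids the offsets $\pm2$, $\pm6$, $\pm7$ and $\pm8$.

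Let $\mathsf S$ be the cyclic shift of offset $1$. The nominal plant has
$$A=\tfrac12I,\qquad B=C=\mathsf S+\mathsf S^{-1},\qquad W=I+\tfrac14(\mathsf S+\mathsf S^{-1}),\qquad Q=R=V=I.$$
A *modified* plant is obtained by changing one entry $B_{i+1,i}$ from $1$ to $2$. The open loop is feasible for all these plants.

**Theorem 5.** *There is an absolute constant $\delta'>0$ with the following property. Suppose a rule of range less than $(N-1)/10$ returns an achievable map in $\mathcal S$ for the nominal plant and for every modified plant. Then its cost on the nominal plant is at least $(1+\delta')J^\star(\mathcal S)$.*

*Proof.* Put $\mathbf X=\mathbf\Phi_{uy}$ and $\mathbf r=1/(z-\frac12)$. By (2),
$$\mathbf\Phi_{xy}=\mathbf rB\mathbf X,\qquad \mathbf\Phi_{ux}=\mathbf r\mathbf XC,\qquad \mathbf\Phi_{xx}=\mathbf rI+\mathbf r^2B\mathbf XC.$$
Thus $\mathbf\Phi\in\mathcal S$ exactly when $\mathbf X$, $B\mathbf X$, $\mathbf XC$ and $B\mathbf XC$ vanish at all forbidden offsets.

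We first show that $\mathbf X=0$ for a modified plant. The entries of $B\mathbf X$ at offsets $\pm6$ force $\mathbf X$ to vanish at offsets $\pm5$. The entries of $B\mathbf XC$ at offsets $\pm6$ force it to vanish at $\pm4$. Those of $B\mathbf XC$ at offset $2$ then force it to vanish at $0$.

The entries $(j+2,j)$ of $B\mathbf X$ and $(j+3,j+1)$ of $\mathbf XC$ give
$$B_{j+2,j+1}\mathbf X_{j+1,j}+B_{j+2,j+3}\mathbf X_{j+3,j}=0,\qquad \mathbf X_{j+3,j+2}+\mathbf X_{j+3,j}=0.$$
Hence
$$\mathbf X_{j+3,j+2}=\frac{B_{j+2,j+1}}{B_{j+2,j+3}}\,\mathbf X_{j+1,j}.$$
Since $N$ is odd, the map $j\mapsto j+2$ is a single cycle. The product of the ratios along it is $2$. So $\mathbf X$ vanishes at offset $1$, and then at offset $3$. The mirror argument, with product $1/2$, treats offsets $-1$ and $-3$. Thus $\mathbf X=0$.

Given a node $j$, place the modification at $i=j+(N-1)/2$. It is at least $(N-1)/10$ hops from $j$, so the rule returns the same columns at $j$ for this plant and for the nominal one. Since $j$ is arbitrary, the rule returns $\mathbf X=0$ on the nominal plant. Its cost is $N\|\mathbf r\|_2^2=4N/3$.

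On the nominal plant, however, $\mathbf X=\zeta z^{-1}(\mathsf S-\mathsf S^3)$ is feasible for every real $\zeta$, because
$$B\mathbf X=\mathbf XC=\zeta z^{-1}(I-\mathsf S^4),\qquad B\mathbf XC=\zeta z^{-1}(\mathsf S+\mathsf S^{-1}-\mathsf S^3-\mathsf S^5).$$
We have $\operatorname{tr}\big((\mathsf S+\mathsf S^{-1}-\mathsf S^3-\mathsf S^5)W\big)=N/2$. The cost is therefore at most
$$N\big(4/3+c_2\zeta+c_3\zeta^2\big),$$
where $c_2=\langle\mathbf r,z^{-1}\mathbf r^2\rangle_{\mathcal H_2}>0$ and $c_3>0$ are absolute constants. Taking $\zeta=-c_2/(2c_3)$ proves the claim. ∎

On these plants, Theorem 2 reaches relative loss $\varepsilon$ with range $O(\log(1/\varepsilon))$ and a margin of one hop. The margin $d_0+1$ is therefore the smallest possible when $d_0=0$. We have not determined the smallest margin for $d_0\ge1$.
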